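# When Does Bouncing Never Hurt? Mirrors and Coxeter Chambers in the Optimal Control of Fully Actuated Impact Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A wall can make a mechanical system much cheaper to control, but it also removes trajectories. We ask which walls never raise the optimal cost. Our systems are fully actuated, the end-points and final time are fixed, and the cost is the squared $L^2$ norm of the control in the kinetic metric. Impacts are elastic, with sliding and accumulating impacts allowed.

In any natural system, a smooth wall that never raises the cost is a mirror: reflection across it is a local isometry of the kinetic metric. For convex tables in $\mathbb R^n$ no regularity is needed. In a uniform force field (possibly zero) that nowhere pulls away from the boundary, the cost is never raised if and only if the table is a Coxeter chamber. In such a field, every convex table raises the cost by a factor of at most $3$, and does not raise it if either end-point is at rest. The factor cannot be lowered below $5/2$.

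## 1. Introduction

A wall changes an optimal control problem in two ways. It supplies impulses for which the controller does not pay, and it forbids every path that would have crossed it. Neither problem contains the other, so there is no evident inequality between their optimal costs.

Clark, Oprea and Graven [2] compare these costs numerically for a falling ball and for a pendulum on a cart. Bouncing wins in both cases, which they attribute to the extra structure of the hybrid system. Collisions are also exploited in motion planning [6, 11], and the geometry of the hybrid maximum principle is developed further in [3]. The goal of this work is to find the walls for which bouncing is at least as good *for every pair of end-points*. We have not found this question in the literature.

An elementary example shows what to expect. Let $\ddot x=u$ on the line, with cost $\frac12\int u^2dt$, and place an elastic wall at $x=0$. If a free path $x(t)$ begins and ends in $\{x>0\}$, then $|x(t)|$ is a bouncing path with the same end-points and the same cost. This wall never hurts, because the line can be folded across it.

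A curved wall cannot be folded across, but the controller may choose an entirely different route, with any number of impacts. Our contribution is to show that this freedom does not make up for the missing symmetry, and to bound the loss. For fully actuated elastic systems with the quadratic cost of Section 3, we prove the following.

1. A smooth wall that never hurts is locally a mirror of the kinetic metric, whatever the potential (Theorem 7.1). The converse holds locally when the potential is also symmetric.
2. A convex Euclidean table in a uniform force field never hurts exactly when it is a Coxeter chamber and the force nowhere pulls away from the boundary (Theorem 6.3).
3. Under this condition on the force, any convex table at most triples the cost, in every dimension (Theorem 4.1). A wedge of angle $2\pi/3$ shows that the factor must be at least $5/2$ (Proposition 6.2).

The closest result we know is due to Lange [5], who shows that a convex polytope admits a continuous billiard evolution exactly when it is a Coxeter chamber. Our treatment of corners uses the same unfolding as his. Continuity does not exclude curved walls, since smooth positively curved tables also have it [5, Theorem B]. Here polyhedrality is a conclusion, and the local Riemannian symmetry is obtained without analyticity.

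Sections 2 and 3 define the trajectories and the problem. Upper bounds are proved in Section 4. Section 5 shows that paths which leave a wall and return along themselves are globally optimal in a cone. These paths drive the rigidity theorems of Sections 6 and 7. Examples are given in Section 8. Smooth means $C^\infty$.

## 2. Impact Systems

### 2.1. Convex Tables

A *table* is a closed convex set $K\subset\mathbb R^n$ with nonempty interior. A *normal* at $q\in K$ is a unit vector $\nu$ with $\nu\cdot(x-q)\ge0$ for all $x\in K$. A boundary point is *regular* if it has only one normal. Regular points are dense in $\partial K$, and $K$ is the intersection of the supporting half-spaces at these points [8, Theorems 25.5 and 18.8].

We use the energy-conserving solution concept of Schatzman [9].

**Definition 2.1 (Arcs).** An arc in $K$ is a Lipschitz curve $q:[0,T]\to K$ whose velocity $v$ has bounded variation, together with vectors $v(0^-)$ and $v(T^+)$, such that on $[0,T]$
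$$dv=\alpha\,dt+d\mu,\qquad d\mu=\nu\,d\lambda,\qquad |v(t^+)|=|v(t^-)|.$$
Here $\alpha\in L^2$, $\lambda$ is a finite nonnegative measure, and $\nu(t)$ is a normal at $q(t)$ for $\lambda$-almost every $t$. We call $\mu$ the *reaction*. The *data* of the arc are $(q(0),v(0^-);q(T),v(T^+);T)$.

Arcs include the usual hybrid trajectories with finitely many impacts. They may also slide, hit corners, or have accumulating impacts. The time reversal of an arc is an arc.

Every arc satisfies
$$(v^++v^-)\cdot\nu=0\qquad\lambda\text{-a.e.}\tag{2.1}$$
At an atom of $\lambda$ this is the equality of speeds. At any other interior time $t$, the function $s\mapsto\nu(t)\cdot q(s)$ is differentiable and minimal at $s=t$. Consequently, for any Lipschitz $w(t)$,
$$d|v|^2=2v\cdot\alpha\,dt,\qquad d|v-w|^2=2(v-w)\cdot(\alpha-\dot w)\,dt-2w\cdot d\mu.\tag{2.2}$$

Convergence of tables means local Hausdorff convergence. If $K_k\to K$, every compact subset of $\operatorname{int}K$ eventually lies in $\operatorname{int}K_k$.

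**Lemma 2.2 (Compactness).** *Let $K_k\to K$ be tables. Let $q_k$ be arcs in $K_k$ on $[0,T]$, with convergent data and with $\alpha_k$ bounded in $L^2$. Along a subsequence, $q_k\to q$ uniformly, $v_k\to v$ boundedly almost everywhere, and $\alpha_k\rightharpoonup\alpha$, where $q$ is an arc in $K$ with the limiting data.*

*Proof.* By (2.2), $v_k$ and $q_k$ are uniformly bounded. Fix a ball $B(x,r)$ contained in $K_k$ for all large $k$. Then
$$r\lambda_k([0,T])\le\int(x-q_k)\cdot d\mu_k=\big[(x-q_k)\cdot v_k\big]_{0^-}^{T^+}+\int\big(|v_k|^2-(x-q_k)\cdot\alpha_k\big)dt.\tag{2.3}$$
So the $v_k$ have uniformly bounded variation. Helly's theorem and weak compactness give the stated convergences, and $\mu_k\rightharpoonup\mu$ on $[0,T]$.

For each $x\in\operatorname{int}K$, the inequality $(x-q_k)\cdot d\mu_k\ge0$ passes to the limit. Hence $d\mu/d|\mu|$ is a normal. The identity $|v(t)|^2=|v(0^-)|^2+2\int_0^tv\cdot\alpha$ passes to the limit for almost every $t$ and at $T^+$. Hence the speed has no jumps. ∎

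**Lemma 2.3 (Feedback Solutions).** *Consider finitely many particles in $K$. Prescribe each $\alpha^i$ as an affine function of all positions and velocities, with coefficients continuous on $[0,t^*)$. For any initial states, there are curves on $[0,t^*)$ that obey this feedback and are arcs on compact subintervals.*

*Proof.* We penalize as in [9]. Let $\Pi$ be the projection onto $K$, let $d_i=|q^i-\Pi q^i|$, and solve $\ddot q^i=\alpha^i-k(q^i-\Pi q^i)$. Then
$$\tfrac{d}{dt}\big(|v^i|^2+kd_i^2\big)=2v^i\cdot\alpha^i.$$
On compact subintervals, Gronwall's inequality bounds the states uniformly in $k$ and gives $d_i=O(k^{-1/2})$. Estimate (2.3) applies to the penalty force and bounds $\int kd_i\,dt$. Thus $kd_i^2\to0$ in $L^1$. The proof of Lemma 2.2 and a diagonal argument give the limit. ∎

### 2.2. Natural Systems

Let $(Q,g)$ be a Riemannian manifold with a smooth potential $V$. Let $K\subset Q$ be a closed domain with smooth boundary $S$. Near a point of $S$ we use Fermi coordinates:
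$$g=dh^2+G(s,h)(ds,ds),\qquad K=\{h\ge0\}.$$
The *reflection across $S$* is $(s,h)\mapsto(s,-h)$.

An arc is a curve in $K$ that is locally $H^2$ away from $S$ and, near $S$, is an arc of the coordinate half-space. Its control is
$$u=\alpha+\Gamma(v,v)+\operatorname{grad}V,$$
where $\Gamma$ denotes the Christoffel symbols. At a transversal impact this gives the elastic reset of [2, §5.1]. The speed $|v|_g$ is absolutely continuous and changes at a rate of at most $|u-\operatorname{grad}V|_g$.

## 3. Problem Statement

The control is unrestricted, and the cost is
$$J=\frac12\int_0^T|u|_g^2\,dt.$$
For data $z=(q_0,v_0;q_1,v_1;T)$, let $J_K(z)$ be the infimum of $J$ over arcs in $K$. Let $J_0(z)$ be the infimum over smooth curves in $Q$, with the wall removed.

**Definition 3.1 (Harmless Walls).** $K$ is *harmless* if $J_K(z)\le J_0(z)$ whenever $q_0,q_1\in\operatorname{int}K$. It is *harmless near $p\in S$* if $p$ has a neighborhood $U\subset Q$ such that $J_K(z)\le J(c)$ for every smooth curve $c$ in $U$ with ends in $\operatorname{int}K$, where $z$ denotes the data of $c$.

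A harmless domain is harmless near each boundary point. By rescaling time, neither property changes when $V$ is replaced by $\delta^2V$ with $\delta>0$.

In Sections 4–6, $K$ is a table, $g$ is Euclidean, and the force $f=-\operatorname{grad}V$ is constant. Thus $u=\alpha-f$.

**Definition 3.2 (Cost Ratio).** Let $\rho(K,f)$ be the least $\rho\ge1$ such that $J_K(z)\le\rho J_0(z)$ whenever $q_0,q_1\in\operatorname{int}K$, or $\infty$ if there is none. The force is *pressing* if $f\cdot\nu\le0$ for every normal $\nu$ of $K$.

The zero force is always pressing. Without the wall, the minimizer is a cubic. Put
$$\bar v=\frac{q_1-q_0}{T},\qquad a=v_0-\bar v+\frac T2f,\qquad b=v_1-\bar v-\frac T2f.\tag{3.1}$$
Subtracting the uncontrolled parabola from $q_0$ to $q_1$ leaves a loop with end velocities $a$ and $b$. This gives
$$J_0(z)=\frac{|a|^2+|b|^2+|a+b|^2}{T}.\tag{3.2}$$
The Bézier points of the cubic are $P_1=q_0+Tv_0/3$ and $P_2=q_1-Tv_1/3$. For $T=1$ and $f=0$,
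$$J_0(z)=9\big(|P_1-q_0|^2+|P_2-P_1|^2+|q_1-P_2|^2\big)-3|q_1-q_0|^2.\tag{3.3}$$

By Lemma 2.2, $J_K(z)$ is attained when finite and is lower semicontinuous in $(K,f,z)$. Since $J_0$ is continuous, a bound $J_K\le\rho J_0$ extends to data with ends on $\partial K$, and $\rho$ is lower semicontinuous in $(K,f)$. Rescaling first time and then space gives
$$\rho(C,0)\le\rho(K,0)\le\rho(K,f)\tag{3.4}$$
for every tangent cone $C$ of $K$.

## 4. Upper Bounds for Convex Tables

**Theorem 4.1.** *Let $K$ be a table and let $f$ be pressing. For all data with $q_0,q_1\in K$:*

1. *$J_K(z)\le J_0(z)$ if $P_1\in K$ or $P_2\in K$, and in particular if $v_0=0$ or $v_1=0$;*
2. *$J_K(z)\le3(|a|^2+|b|^2)/T\le3J_0(z)$.*

*If $f$ is not pressing, then $\rho(K,f)=\infty$.*

*Proof.* For (1), by time reversal we may assume $P_2\in K$. Let $\tau=T-t$. Define $a(t)$ and $b(t)$ by (3.1) for the remaining data $(q,v;q_1,v_1;\tau)$, and let
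$$W=\frac2\tau\big(|a|^2+a\cdot b+|b|^2\big).$$
Apart from the reaction, $\dot a=u+a/\tau$ and $\dot b=a/\tau$. Apply Lemma 2.3 with the free optimal feedback $u=-(4a+2b)/\tau$. By (2.2),
$$dW+\tfrac12|u|^2dt=\Big[f-\frac6{\tau^2}\Big(q_1-\frac\tau3v_1-q\Big)\Big]\cdot d\mu.$$
The right side is nonpositive, because $f$ is pressing and $q_1-\tau v_1/3\in[P_2,q_1]\subset K$. So the cost is at most $W(0^-)=J_0(z)$, and $a,b=O(\sqrt\tau)$. It follows that $(q,v)\to(q_1,v_1)$. The reaction has finite mass by (2.3), so the curve extends to an arc with data $z$.

For (2), we build the arc from both ends at once. Start a particle $(q,v)$ at $(q_0,v_0)$ and a particle $(\tilde q,\tilde v)$ at $(q_1,-v_1)$. Let $\tau=T-2t$, and define $a,b$ by (3.1) for the data $(q,v;\tilde q,-\tilde v;\tau)$. Apart from the reactions,
$$\dot a=u+\frac{a+b}\tau,\qquad \dot b=-\tilde u+\frac{a+b}\tau.$$
Use the feedback $u=-6a/\tau$, $\tilde u=6b/\tau$, and set $W=3(|a|^2+|b|^2)/\tau$. Then (2.2) gives
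$$\begin{aligned}dW+\tfrac12\big(|u|^2+|\tilde u|^2\big)dt={}&-\frac6{\tau^2}|a-b|^2dt+\Big[3f-\frac6{\tau^2}(\tilde q-q)\Big]\cdot d\mu\\&+\Big[3f-\frac6{\tau^2}(q-\tilde q)\Big]\cdot d\tilde\mu\ \le\ 0.\end{aligned}$$
The total cost is at most $W(0^-)$, and again $a,b=O(\sqrt\tau)$. By (2.2) and (2.3), both velocities have bounded variation on $[0,T/2)$. Hence $\bar v$ is bounded, $\tilde q-q=\tau\bar v\to0$, and $v+\tilde v=a-b-\tau f\to0$. The first curve followed by the reversal of the second is the required arc.

Finally, suppose that $f$ is not pressing. Then $-f$ is not a recession direction of $K$, so $f\cdot\nu>0$ for the normal $\nu$ at some regular point $p$. The data $(p,-\varepsilon f;p,\varepsilon f;2\varepsilon)$ have $J_0=0$. If $\rho<\infty$, an uncontrolled arc has these data. For small $\varepsilon$ it stays close to $p$, where every normal has positive product with $\nu$. Then $\nu\cdot(q(t)-p)$ is strictly convex, nonnegative, and zero at both ends, which is impossible. ∎

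## 5. Returning Arcs

A lower bound for $J_K$ must hold for every pattern of impacts. We obtain one in cones, where the reaction is orthogonal to the position. In this section $f=0$.

**Lemma 5.1 (Loops in a Cone).** *Let the table $C$ be a cone with vertex $0$, and let $w,w'\in\operatorname{int}C$ be unit vectors. Every arc with data $(0,w;0,-w';1)$ has $J\ge4-2w\cdot w'$. If $w=w'$, equality holds only for $q(t)=t(1-t)w$.*

*Proof.* Every normal $\nu$ at a point $q\in C$ satisfies $\nu\cdot q=0$, $\nu\cdot w>0$ and $\nu\cdot w'>0$. By (2.1) there is no impulse at either end. Moreover $|q|^2$, $q\cdot v$ and $|v|^2$ are absolutely continuous, and their derivatives are given by the same formulas as for a free curve.

Suppose first that $q(\tau)=0$ for some $\tau\in(0,1)$. The function $|q+(\tau-t)v|$ changes at a rate of at most $|\tau-t||u|$. It falls from $\tau$ to $0$ on $[0,\tau]$, and rises to $1-\tau$ on $[\tau,1]$. By Cauchy–Schwarz,
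$$J\ge\frac3{2\tau}+\frac3{2(1-\tau)}\ge6.\tag{5.1}$$

Otherwise, we develop the arc into the plane. Let $r=|q|$ and $m=|q\wedge v|$. Since $m^2=|q|^2|v|^2-(q\cdot v)^2$ has derivative $2\langle q\wedge v,q\wedge u\rangle$, the function $m$ is absolutely continuous and $|\dot m|\le|q\wedge u|$. Near $t=0$ we have $r\sim t$ and $m=O(t^{3/2})$, and similarly near $t=1$. We may therefore define
$$\varphi(t)=\int_0^t\frac m{r^2},\qquad Z=re^{i\varphi},\qquad\Theta=\varphi(1).$$
Here $\Theta$ is the length of the spherical curve $q/|q|$, so it is at least the angle between $w$ and $w'$. Differentiation gives
$$\ddot Z=\frac{q\cdot u+i\dot m}{r}\,e^{i\varphi},\qquad|\ddot Z|\le|u|.$$
Thus $Z$ is a free $H^2$ curve with data $(0,1;0,-e^{i\Theta};1)$. The minimizer for these data is $Z_*=t(1-t)(1-t+te^{i\Theta})$, with cost $4-2\cos\Theta$. This proves the bound when $\Theta\le\pi$.

If $\Theta>\pi$, consider $Z_s=(1-s)Z+sZ_*$ for $s\in[0,1]$. By convexity, $J(Z_s)\le J(Z)$. The paths $Z_s/(t(1-t))$ form a homotopy with fixed ends from a path of winding angle $\Theta$ to a straight segment. One of them must pass through $0$. Applying (5.1) in the cone $\mathbb R^2$ gives $J\ge6$.

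If $w=w'$ and $J=2$, the only remaining possibility is $\Theta=0$ and $Z=Z_*$. Then $q=t(1-t)w$. ∎

**Lemma 5.2 (Stability).** *Let tables $K_k$ converge to a cone $C$ as above, and let $0\ne w\in\operatorname{int}C$. Let $q_k$ be arcs in $K_k$ on $[0,1]$ whose data tend to $(0,w;0,-w;1)$, with $\limsup J(q_k)\le2|w|^2$. Then $q_k$ has zero reaction for large $k$, and $q_k\to t(1-t)w$ in $H^2$.*

*Proof.* By Lemmas 2.2 and 5.1, $q_k\to t(1-t)w$ uniformly and $\alpha_k\rightharpoonup-2w$. The bound on the cost makes the latter convergence strong.

Choose $\eta>0$ with $B(w,2\eta)\subset K_k$ for large $k$. Every normal of $K_k$ at a point of $B(0,\eta)$ then has $\nu\cdot w\ge\eta$. For small fixed $\delta$ and large $k$, the arc stays in $B(0,\eta)$ on $[0,\delta]$. There (2.2) gives
$$|v_k(t^\pm)-w|^2\le o(1)+O(\sqrt\delta)<\eta^2.$$
Hence $(v_k^++v_k^-)\cdot\nu>0$, and (2.1) forces $\lambda_k([0,\delta])=0$. Time reversal treats $[1-\delta,1]$. On $[\delta,1-\delta]$, the arc lies in $\operatorname{int}K_k$ for large $k$. ∎

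## 6. Harmless Convex Tables

A *Coxeter chamber* is the closure of a component of the complement of the mirrors of a discrete group generated by affine reflections. It need not be bounded, and the trivial group is allowed. We use two classical facts [10, Ch. 5, §1]. Each orbit of the group meets the chamber exactly once. A locally polyhedral table is a Coxeter chamber if and only if its dihedral angles at faces of codimension two all have the form $\pi/m$ with $m\in\mathbb N$.

**Proposition 6.1.** *If $\rho(K,0)=1$, then $K$ is locally polyhedral.*

*Proof.* Place the origin at a boundary point, with tangent cone $C$. We claim that only finitely many hyperplanes support $K$ at regular points near $0$.

If not, there are regular points $x_k\to0$ with pairwise distinct supporting hyperplanes and convergent normals. Put
$$L_k=\max(|x_k|,|x_{k+1}|)^{1/2},\qquad K_k=K/L_k,\qquad p_k=x_k/L_k,\qquad p_k'=x_{k+1}/L_k.$$
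The tables $K_k$ are harmless and converge to $C$, while $p_k,p_k'\to0$.

Let $R_k$ and $R_k'$ be the affine reflections in the supporting hyperplanes of $K_k$ at $p_k$ and $p_k'$. The maps $R_k'R_k$ tend to the identity, but none equals it. Choose $P\in\operatorname{int}C$ fixed by none of them, and put
$$P_k'=R_k'R_kP,\qquad Y_k=R_kP=R_k'P_k'.$$

Consider the data from $p_k$ to $p_k'$, with $T=1$, whose two Bézier points both equal $Y_k$. By (3.3) and harmlessness, some arc in $K_k$ with these data has cost at most
$$j_k=9\big(|P-p_k|^2+|P_k'-p_k'|^2\big)-3|p_k-p_k'|^2.$$
Note that $j_k\to2|3P|^2$.

For large $k$, the points $P$ and $P_k'$ are interior to $K_k$, so $Y_k$ lies strictly outside both supporting half-spaces. Since $p_k$ and $p_k'$ are regular, the arc must reflect at both ends:
$$v(0^+)=3(P-p_k),\qquad v(1^-)=3(p_k'-P_k').$$
Delete these two impulses. By Lemma 5.2, what remains is a free curve for large $k$. Its data have Bézier points $P$ and $P_k'$. By (3.3), its cost is at least $j_k+9|P-P_k'|^2>j_k$. This contradiction proves the claim.

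Since regular points are dense, there is a ball $B$ about $0$ such that $\partial K\cap B$ lies in finitely many supporting hyperplanes. Let $K'\supset K$ be the intersection of the corresponding half-spaces. The connected set $B\cap\operatorname{int}K'$ meets $K$ and misses $\partial K$. Hence $K\cap B=K'\cap B$. ∎

**Proposition 6.2.** *Let $C_\gamma$ be the product of a planar wedge of angle $\gamma\in(0,\pi)$ with $\mathbb R^{n-2}$. If $\pi/\gamma\notin\mathbb N$, then $\rho(C_\gamma,0)>1$. Moreover, $\rho(C_{2\pi/3},0)\ge5/2$.*

*Proof.* Write the wedge as $\{0\le\arg\le\gamma\}$. Take $\psi\in(0,\gamma)$ with $\psi\pm\pi\notin\gamma\mathbb Z$, and let $w=e^{i\psi}$. Choose interior points $x_\pm$ on the two sides of the ray $\mathbb R_+w$.

The uncontrolled trajectory from $(x_\pm,-w)$ unfolds to a ray that misses the vertex and whose polar angle tends to $\psi\pm\pi$. It has finitely many impacts, all transversal and at regular points, so it is the only uncontrolled arc from this state. From some time $R$ on, it lies in the interior and has velocity
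$$w_\pm=e^{i\psi_\pm},\qquad\psi_\pm=\operatorname{dist}(\psi\pm\pi,2\gamma\mathbb Z)\in(0,\gamma).$$

Let $q_\varepsilon$ be a minimizing arc for $z_\varepsilon=(\varepsilon x_+,-w;\varepsilon x_-,w;1)$. We have $J_0(z_\varepsilon)\to2$, and $J(q_\varepsilon)$ is bounded by Theorem 4.1. On $[0,R]$, the rescaled arc $q_\varepsilon(\varepsilon t)/\varepsilon$ has a control of $L^2$ norm $O(\sqrt\varepsilon)$. Lemma 2.2 therefore gives $v_\varepsilon(R\varepsilon)\to w_+$. In the same way, $v_\varepsilon(1-R\varepsilon)\to-w_-$.

Lower semicontinuity and Lemma 5.1, applied to the middle part of the arc, now give $\liminf J(q_\varepsilon)\ge4-2w_+\cdot w_-$. Therefore
$$\rho(C_\gamma,0)\ge2-\cos(\psi_+-\psi_-).$$
The equality $\psi_+=\psi_-$ requires $\pi\in\gamma\mathbb Z$ or $\psi\in\gamma\mathbb Z$, and the latter is excluded. This proves the first claim.

For $\gamma=2\pi/3$ and $\psi=\pi/3+\delta$, we get $\psi_+=\delta$ and $\psi_-=2\pi/3-\delta$. Let $\delta\searrow0$. ∎

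**Theorem 6.3 (Harmless Tables).** *A table $K$ in a uniform force field $f$ is harmless if and only if $K$ is a Coxeter chamber and $f$ is pressing. For every other table with a pressing force, $1<\rho(K,f)\le3$.*

*Proof.* Suppose $\rho(K,f)=1$. Then $f$ is pressing by Theorem 4.1. By (3.4) and Proposition 6.1, $K$ is locally polyhedral. Its tangent cone at a relative interior point of a face of codimension two is some $C_\gamma$. By (3.4) and Proposition 6.2, $\pi/\gamma\in\mathbb N$. So $K$ is a Coxeter chamber.

Conversely, let $K$ be a chamber, and let $F:\mathbb R^n\to K$ send each point to the representative of its orbit. Let $c$ be the free minimizer for data with interior ends. After an arbitrarily small translation, $c$ meets the mirrors one at a time and transversally. By lower semicontinuity, it suffices to treat this case.

Then $F\circ c$ is an arc with the same data and with $|\alpha|=|\ddot c|$. Since $\int\alpha\,dt=\int\ddot c\,dt-\mu([0,T])$,
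$$J(F\circ c)-J(c)=f\cdot\mu([0,T])\le0.\tag{6.1}$$
The last assertion now follows from Theorem 4.1. ∎

## 7. Harmless Walls in Natural Systems

We return to the setting of Section 2.2. No convexity is assumed.

**Theorem 7.1 (Harmless Walls are Mirrors).** *If $K$ is harmless near $p\in S$, then reflection across $S$ is an isometry of $g$ on a neighborhood of $p$. Conversely, if this reflection preserves $g$ and $V$ near $p$, then $K$ is harmless near $p$.*

Without a potential, travelling out and back along a normal geodesic costs the same on either side of the wall. Harmlessness therefore orders the two second variations. We will see that they can be ordered at all small depths only if the two sides are isometric. The free extremals are the Riemannian cubics of [7], whose second variation is studied in [1]. Along these particular cubics it can be computed explicitly.

### 7.1. The Second Variation

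Let $h_0(t)=1-t^2$ on $[-1,1]$. Let $G(h)$ be a smooth family of positive definite matrices on $[0,1]$. Primes denote derivatives in $h$, and functions of $h$ inside time integrals are evaluated at $h_0(t)$. Put
$$A=G^{-1},\qquad B(h)=\int_0^hA,\qquad N=\begin{pmatrix}G&GB\\BG&BGB\end{pmatrix}.$$
The quadratic form of $N$ is $(\xi,\kappa)\mapsto|\xi+B\kappa|_G^2$. Geometrically, $N$ is the Gram matrix of the transverse Jacobi fields along the normal geodesic. Define
$$\mathcal DF=F(0)+\int_{-1}^1F'\,dt,\qquad M=\mathcal DN,$$
and
$$\mathcal Q(\sigma)=\int_{-1}^1\big(\langle A\dot y,\dot y\rangle-2\langle A'y,y\rangle\big)dt,\qquad y=G\dot\sigma.$$

For $G=I$, we have $\mathcal Q(\sigma)=\|\ddot\sigma\|_{L^2}^2$, and $M$ is the invertible matrix
$$M_0=\begin{pmatrix}I&2I\\2I&\frac83I\end{pmatrix}.$$
Assume that $G$ is so close to $I$ in $C^1$ that $M$ is invertible and $\mathcal Q(\theta)\ge\frac12\|\ddot\theta\|_{L^2}^2$ on $H^2_0$.

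**Lemma 7.2.** *Subject to $\sigma(\pm1)=\pm\zeta/2$ and $y(\pm1)=\omega$, the form $\mathcal Q$ has a smooth minimizer, and its minimum is*
$$m=2\langle A(0)\omega,\omega\rangle-2\big\langle M^{-1}(\omega,\zeta),(\omega,\zeta)\big\rangle.$$

*Proof.* Let $(\xi,\kappa)=M^{-1}(\omega,\zeta)$ and $Y=G(\xi+B\kappa)$. Then $\mathcal DY=\omega$ and $\mathcal D(BY)=\zeta$. Define
$$y(t)=Y(1-t^2)+2t\int_0^tY'(1-r^2)\,dr,\qquad\sigma(t)=\int_0^tAy.$$
The function $y$ is even, $\sigma$ is odd, and
$$y-t\dot y=Y,\qquad\ddot y=2Y'.$$
We have $y(\pm1)=\mathcal DY=\omega$. Using $\dot B=-2tA$ and $B(0)=0$, we also find
$$\sigma(1)-\sigma(-1)=\int(AY+tA\dot y)\,dt=\int(AY+BY')\,dt=\mathcal D(BY)=\zeta.$$
So $\sigma$ satisfies the boundary conditions. Next,
$$\tfrac d{dt}(A\dot y)+2A'y=2(AY)'=2A\kappa.$$
For $\theta\in H^2_0$, integration by parts gives $\mathcal Q(\sigma,\theta)=-2\int\kappa\cdot\dot\theta\,dt=0$. Thus $\sigma$ is the minimizer.

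The same integration by parts gives $\mathcal Q(\sigma)=2\langle A(0)\dot y(1),\omega\rangle-2\kappa\cdot\zeta$. Substituting $\dot y(1)=\omega-G(0)\xi$ yields the formula. ∎

### 7.2. Proof of Theorem 7.1

Suppose that $K$ is harmless near $p$. The conclusion is trivial in dimension one, so assume $\dim Q\ge2$. Center Fermi coordinates at $p$, with $G(0,0)=I$.

For small $s_0$ and $D>0$, substitute $(s_0+Ds,Dh)$ for $(s,h)$ and divide $g$ and $V$ by $D^2$. This preserves harmlessness. The two sides of the wall now have the metrics
$$g_\pm=dh^2+G_\pm,\qquad G_\pm(s,h)=G(s_0+Ds,\pm Dh).$$
On the coordinate ball of radius $100$, these converge smoothly to the Euclidean metric as $(s_0,D)\to0$. Attach the objects of Section 7.1 to $G_\pm(0,\cdot)$. Fix $|(\omega,\zeta)|\le1$, and let $\sigma_\pm$ and $m_\pm$ be the minimizers and minima from Lemma 7.2.

*Step 1: expansion of the cost.* With zero potential, the cost of a free curve in $g_\pm$ is
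$$E_\pm(s,h)=\frac12\int_{-1}^1\Big(\ddot h-\tfrac12\partial_hG_\pm(\dot s,\dot s)\Big)^2+\Big|\tfrac d{dt}(G_\pm\dot s)-\tfrac12\partial_sG_\pm(\dot s,\dot s)\Big|^2_{G_\pm^{-1}}dt.$$
This is a smooth functional on $H^2$ near $(0,h_0)$. We have $\ddot h_0=-2$, and $\int\ddot\eta\,dt=0$ for $\eta\in H^2_0$. Hence, for such $\eta$,
$$E_\pm(\sigma,h_0+\eta)=4+\tfrac12\|\ddot\eta\|_{L^2}^2+\tfrac12\mathcal Q_\pm(\sigma)+O\big(\|(\sigma,\eta)\|_{H^2}^3\big),\tag{7.1}$$
uniformly for small $(s_0,D)$. In particular, the curve $c=(\varepsilon\sigma_-,-h_0)$, which runs behind the wall, has zero-potential cost
$$j=4+\tfrac12\varepsilon^2m_-+O(\varepsilon^3).$$

*Step 2: a competitor in front of the wall.* Fix small $s_0$, $D$ and $\varepsilon$. Apply harmlessness, with potential $\delta^2V$, to the translate $c+(0,\delta)$. As $\delta\searrow0$, we obtain arcs of cost at most $j+o(1)$. The speed bound of Section 2.2 keeps them in the coordinate ball and bounds their coordinate accelerations in $L^2$.

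By Lemma 2.2 and weak lower semicontinuity, some arc has the data of $c$ and zero-potential cost at most $j$. Its prescribed normal velocities are $-2$ and $2$, so it reflects at both ends. Deleting these two impulses gives an arc $q$ with the data of $(\varepsilon\sigma_+,h_0)$.

As $(s_0,D,\varepsilon)\to0$, the Euclidean cost $\frac12\int|\alpha|^2dt$ of $q$ is at most $4+o(1)$, and its data tend to those of $(0,h_0)$. Apply Lemma 5.2 after an affine change of time. For all sufficiently small $(s_0,D,\varepsilon)$, the arc $q$ has no reaction and is as close to $(0,h_0)$ in $H^2$ as we wish. This holds uniformly in $(\omega,\zeta)$.

*Step 3: comparison of the second variations.* Write $q=(\varepsilon\sigma_++\theta,h_0+\eta)$ with $\theta,\eta\in H^2_0$. Then $\mathcal Q_+(\varepsilon\sigma_++\theta)=\varepsilon^2m_++\mathcal Q_+(\theta)$. Since $(\theta,\eta)$ is small, the coercive terms in (7.1) absorb its contribution to the remainder. Thus
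$$4+\tfrac12\varepsilon^2m_+-O(\varepsilon^3)\le E_+(q)\le j.$$
Letting $\varepsilon\to0$ gives $m_+\le m_-$.

Since $A_+(0)=A_-(0)$, Lemma 7.2 yields $M_+^{-1}\ge M_-^{-1}$ as quadratic forms. Both matrices are close to $M_0^{-1}$, so the segment $X(r)$ between them consists of invertible symmetric matrices. The identity $(X^{-1})'=-X^{-1}X'X^{-1}$ then gives
$$M_+\le M_-\qquad\text{for all small }(s_0,D).\tag{7.2}$$

*Step 4: inversion.* Fix $s_0$ and undo the scaling. From now on, let $B_\pm$ and $N_\pm$ be formed from $G(s_0,\pm h)$, and put $R=N_--N_+$. Note that $R(0)=0$. The scaled matrices used above are $\Lambda N_\pm(Dh)\Lambda$, where $\Lambda=\operatorname{diag}(I,I/D)$. So (7.2) says that
$$\int_0^D\frac{R'(h)}{\sqrt{D-h}}\,dh\ge0\qquad\text{for all small }D.$$
As in Abel's inversion formula, multiply by $(H-D)^{-1/2}$ and integrate over $0<D<H$. This gives $\pi R(H)\ge0$. Hence
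$$0\le N_+(H)\le N_-(H)\qquad\text{for all small }H>0.$$
The form $N_-$ vanishes on every vector $(-B_-\kappa,\kappa)$, so $N_+$ does too. This means that $B_+(H)=B_-(H)$. Differentiating in $H$ gives $G(s_0,H)=G(s_0,-H)$ for all small $s_0$ and $H$. The reflection is an isometry.

*The converse.* Let $(s,h)$ be a smooth curve in a symmetric Fermi neighborhood. In the sense of distributions, the second derivative of $|h|$ is $\operatorname{sgn}(h)\ddot h\,dt$ plus a nonnegative measure carried by $\{h=0\}$. Both one-sided derivatives of $|h|$ have modulus $|\dot h|$. So $(s,|h|)$ is an arc.

Where $h<0$, its control is the reflection of the original control. On $\{h=0\}$ we have $\dot h=\ddot h=0$ almost everywhere, so the control is unchanged there. The two curves have the same cost, and they have the same data when the ends lie in $\operatorname{int}K$. ∎

**Corollary 7.3.** *Let $(Q,g)$ be complete, simply connected and real analytic. Let $S$ be connected and $V=0$. Then $K$ is harmless if and only if an isometric involution of $Q$ fixes $S$ pointwise and exchanges its two sides.*

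*Proof.* On such a manifold, an isometry between connected open subsets extends uniquely to a global isometry [4, Ch. VI, §6]. The local reflections from Theorem 7.1 agree near common points of $S$. Since $S$ is connected, they have a common extension. It is an involution and exchanges the two components of $Q\setminus S$. Conversely, such an involution folds every free curve as above. ∎

## 8. Examples

**Example 8.1 (Bouncing Ball).** For the stationary table of [2, §8], $K=[0,\infty)$ is a Coxeter chamber and gravity is pressing. The advantage of bouncing computed there thus reflects an inequality valid for all end-points above the table. When the free minimizer crosses the table transversally, (6.1) shows that the saving (for unit mass) is at least the gravitational acceleration times the total impulse of the folded path. Adding a ceiling makes the cost ratio infinite.

**Example 8.2 (Masses on a Line).** Let masses $m_1,\dots,m_n$ collide elastically on a line. Let them be driven by forces $F_i$, with cost $\frac12\int\sum F_i^2/m_i\,dt$. In the coordinates $\sqrt{m_i}\,x_i$, the set $\{x_1\le\dots\le x_n\}$ is a table. For any number and choice of masses, steering them costs at most three times what it would if they could pass through one another.

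For the masses $(1,m,1)$, the dihedral angle satisfies $\cos\gamma=1/(1+m)$. Collisions are therefore harmless exactly when $m=\sec(\pi/k)-1$ for an integer $k\ge3$.

**Example 8.3 (Pendulum on a Cart).** For the kinetic metric of [2, Appendix B.1], a geodesic tangent to a wall $\{x=\text{const}\}$ has
$$\ddot x=\frac{m\ell\,\dot\theta^2\sin\theta}{M+m\sin^2\theta}.$$
No open part of the wall is totally geodesic, so no open part is a mirror. With full actuation and the cost of Section 3, Theorem 7.1 shows that the wall raises the optimal cost for some end-points. The single-input version computed in [2] is not covered.

## 9. Conclusions

For fully actuated elastic systems with quadratic cost, a wall that never raises the optimal cost must carry a reflection symmetry. For convex tables with a pressing force, the loss from lacking this symmetry is bounded independently of shape and dimension. Three questions remain.

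### 9.1. The sharp constant

The supremum of $\rho(K,0)$ over all tables lies in $[5/2,3]$. We have not determined its value.

### 9.2. Asymmetric potentials

Theorem 7.1 constrains only the metric, and the bouncing ball shows that the potential need not be symmetric. Theorem 6.3 settles uniform fields. We have no classification of the potentials for which a given mirror is harmless.

### 9.3. Underactuation

The returning arcs of Section 5 and their variations require forces in every direction. An underactuated system would need a different family of provably optimal paths along which to compare the two sides of the wall.
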